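\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The Price of a Non-Similar Index in High-Rate\\
Rate-Distortion-Perception Coding of Two Unit-Circle Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent unit-circle samples are encoded into one of $M$ messages and reconstructed with perfect perception, using a shared seed that is uniform on $N$ values. Nested regular hexagonal lattices exist only when $N$ is a similar index, $N=r^2+rs+s^2$. We ask how much is lost at the other seed sizes. Write the optimal distortion, as a lower limit for $M\to\infty$, as $2\pi^2M^{-1}[G(A_2)(1+1/N)+\Delta(N)]$. We prove that $\Delta(N)$ vanishes at similar indices, and that at every other index it lies between constant multiples of $(N\log N)^{-2}$ and $N^{-2}\log N$. The converse covers all one-shot fixed-rate codes, including those that use unrelated codebooks for different seeds. The construction uses a dither set containing a pair of area-preserving dislocations. Two consequences follow. First, for a set of $N$ of density one, nested lattice codes are strictly suboptimal at high rate, whatever the shapes of the two lattices. Second, when time sharing is allowed and the common-randomness rate exceeds an absolute constant, the optimal high-rate tradeoff is determined exactly: it is attained by mixing two consecutive similar indices.
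\end{abstract}

\section{Introduction}

In rate-distortion-perception (RDP) coding the law of the reconstruction must stay close to that of the source \cite{blau}, and a shared random seed reduces the distortion that this requirement causes \cite{theis}. For one unit-circle sample the best use of the seed is known. The staggered quantizers of \cite{zhou,hussein} are optimal for every message size $M$ and seed size $N$ \cite{zou}.

For two samples, Tian \cite{tian} lets the seed select a coset of a coarse lattice inside a similar fine lattice, and obtains the hexagonal space-filling gain at high rate. Nested lattices were also used for finite shared dither in \cite{lei}, and they attain the Gaussian RDP limit in high dimension \cite{tianG}. In the plane, however, both lattices can be regular only if $N$ belongs to
\[
\cN=\{r^2+rs+s^2:(r,s)\in\Z^2\setminus\{0\}\}=\{1,3,4,7,9,12,13,\dots\}.
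\]
These similar indices, or Loeschian numbers, have density zero, and an odd number of shared bits never gives one. In \cite{tian} this is a restriction on a particular construction. The question of this work is whether the restriction is visible in the fundamental limit, and if so, how large its cost is.

The closest converse is due to Zou, Hussein and Chen \cite{zou}. For spherical sources they bound the distortion and perception anchors by quantization errors with $M$ and $MN$ points, and show that the two bounds cannot both be met on the two-sphere with $M=N=2$. Our starting point is the same pair of bounds. For a single planar point set, stability of the hexagonal pattern is well studied \cite{gft,bpt}. Tisdell, Choksi and Lu \cite{tisdell} control the excess error of $N$ points on the hexagonal torus through the gaps of $\cN$, which corresponds to $O(N^{-7/4})$ in our normalization. Muratov and Simon \cite{muratov} announce related arithmetic effects for the Coulomb energy on a torus. These single-set results do not answer our question, because a general code has $N$ codebooks, which may have different orientations and need not share any short period.

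We find that the cost of a non-similar index is $N^{-2}$, up to logarithmic factors. For the converse, we show that nearly optimal codebooks must lock onto one common fine lattice over about $\sqrt N$ coarse cells, which is enough to recover $N$ as a similar index. For the construction, we add or remove dither points by means of two dislocations, at a cost logarithmic in the number of points. The construction is good enough to beat all nested lattices for almost every $N$. The converse is strong enough to identify the optimal time-sharing scheme at large common-randomness rates.

Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:geom} collects the geometric tools. The construction is in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}. Section~\ref{sec:comp} derives the two consequences, and Section~\ref{sec:concl} lists what remains open. Two stability lemmas are proved in the appendices.

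\section{High-Rate RDP with a Finite Seed}\label{sec:model}

\subsection{Fixed-Representation Framework}

We identify $\mathbb R^2$ with $\CC$. As in \cite{tian}, the source is $X=(e^{\ii\Theta_1},e^{\ii\Theta_2})$, with $\Theta$ uniform on the latent torus $\mathbb R^2/2\pi\Z^2$, and $\|x\|^2=(|x_1|^2+|x_2|^2)/4$. The seed $U$ is uniform on $\{1,\dots,N\}$ and independent of $X$. The encoder maps $(X,U)$ to $W\in\{1,\dots,M\}$, and the decoder maps $(W,U)$ to $\widehat X\in\CC^2$. Both may use private randomness. The rates per sample are $R=\frac12\log_2M$ and $C=\frac12\log_2N$.

An encoder determines $X_{\rm mmse}=\E[X\mid W,U]$ and the anchors
\[
D_{\rm mmse}=\E\|X-X_{\rm mmse}\|^2,\qquad P_{\rm mmse}=W_2^2(P_X,P_{X_{\rm mmse}}).
\]
Under the constraint $W_2^2(P_X,P_{\widehat X})\le P$, the best decoder has distortion
\begin{equation}\label{eq:interp}
D_{\rm mmse}+\bigl(\sqrt{P_{\rm mmse}}-\sqrt P\bigr)_+^2 ;
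\end{equation}
see \cite{freirich} or \cite[Lemma 1]{zou}. Let $D^*(M,N,P)$ be the infimum of \eqref{eq:interp} over encoders. With $G_*=G(A_2)=5/(36\sqrt3)$, define the \emph{index penalty}
\begin{equation}\label{eq:Delta}
\Delta(N)=\liminf_{M\to\infty}\frac{M\,D^*(M,N,0)}{2\pi^2}-G_*\Bigl(1+\frac1N\Bigr).
\end{equation}
Constants in $\lesssim$ and $O(\cdot)$ are absolute, except in limits $M\to\infty$, where $N$ is fixed. We write $B(x,r)$ for a disc.

\subsection{Main Results}

Put $d(N)=\dist(3N,\cN)$. Section~\ref{sec:arith} shows that $d(N)\lesssim N^{1/4}$, and that $d(N)=0$ exactly when $N\in\cN$.

\begin{theorem}\label{thm:main}
If $N\in\cN$, then $\Delta(N)=0$. If $N\notin\cN$, then
\[
\frac1{(N\log N)^2}\ \lesssim\ \Delta(N)\ \lesssim\ \frac{\log(1+d(N))}{N^2}.
\]
The upper bounds remain valid with $\limsup$ in \eqref{eq:Delta}.
\end{theorem}

A \emph{nested lattice code} uses lattices $2\pi\Z^2\subset\Lambda_c\subset\Lambda_f$ of arbitrary shapes, with $[\Lambda_c:2\pi\Z^2]\le M$ and $[\Lambda_f:\Lambda_c]=N$. The seed selects a coset of $\Lambda_c$ in $\Lambda_f$, the encoder sends the point of that coset nearest to $\Theta$, and the decoder is arbitrary. Let $\Delta_{\rm nest}(N)$ be \eqref{eq:Delta} restricted to these codes.

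\begin{theorem}\label{thm:nest}
For every $N$, $\Delta_{\rm nest}(N)\gtrsim d(N)/N^2$. Consequently $\Delta(N)/\Delta_{\rm nest}(N)\to0$ along a set of integers of density one.
\end{theorem}

Next allow time sharing among codes that each have perfect perception. Let $D_{\rm ts}(R,C)$ be the infimum of $\sum_iw_iD^*(M_i,N_i,0)$ over finite mixtures with $\sum_iw_i\frac12\log_2M_i\le R$ and $\sum_iw_i\frac12\log_2N_i\le C$.

\begin{theorem}\label{thm:ts}
There is an absolute constant $N_0$ with the following property. If $N_-<N_+$ are consecutive elements of $\cN$, $N_-\ge N_0$, and $2^{2C}=N_-^{1-\tau}N_+^{\tau}$ with $0\le\tau\le1$, then
\[
\lim_{R\to\infty}2^{2R}D_{\rm ts}(R,C)=2\pi^2G_*\Bigl(1+\frac1{N_-}\Bigr)^{1-\tau}\Bigl(1+\frac1{N_+}\Bigr)^{\tau}.
\]
\end{theorem}

\subsection{From the Anchors to Latent Point Sets}

For a periodic discrete set $Z\subset\CC$ with area $a$ per point, let $G(Z)$ be the spatial mean of $\dist(\cdot,Z)^2$ divided by $2a$. This normalized second moment is invariant under scaling, and $G(Z)\ge G_*$ by Fejes T\'oth's theorem (see Lemma~\ref{lem:local}).

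\begin{lemma}\label{lem:red}
Fix $N$. For every encoder there are disjoint $2\pi\Z^2$-periodic sets $Z_1,\dots,Z_N$, with equally many points per period and with union $F$, such that
\begin{equation}\label{eq:red}
\frac{MD_{\rm mmse}}{2\pi^2}\ge\frac{1-o(1)}N\sum_uG(Z_u),\qquad
\frac{MP_{\rm mmse}}{2\pi^2}\ge\frac{1-o(1)}N\,G(F).
\end{equation}
Here $o(1)\to0$ as $M\to\infty$, uniformly over encoders.
\end{lemma}

\begin{proof}
For $r\ge0$ and $|t|\le\pi$ we have $|e^{\ii t}-r|\ge\sin\min(|t|,\pi/2)$. So if a source point $x$ has angles $\theta$ and $y\in\CC^2$ has angles $\alpha$, then, with distance taken on the torus,
\begin{equation}\label{eq:chord}
4\|x-y\|^2\ge(1-O(\eta^2))\min\{\dist(\theta,\alpha)^2,\eta^2\}.
\end{equation}
Take $\eta=M^{-1/4}$. Let $Z_u$ consist of the angles of the conditional means for seed $u$, together with an $\eta$-net of $O(\sqrt M)$ points, padded to a common size $M+O(\sqrt M)$. Because of the net, the minimum in \eqref{eq:chord} is at least $\dist(\theta,Z_u)^2$ whenever $y$ is a conditional mean for seed $u$. Averaging for each seed gives the first inequality. Averaging under any coupling of $P_X$ and $P_{X_{\rm mmse}}$ gives the second. An arbitrarily small perturbation makes the sets disjoint.
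\end{proof}

\section{Geometry of Nearly Hexagonal Point Sets}\label{sec:geom}

\subsection{Similar Indices}\label{sec:arith}

Let $\omega=e^{\ii\pi/3}$ and $\Lambda=\Z[\omega]$. This is the lattice $A_2$, with cell area $a_0=\sqrt3/2$, and $\cN=\{|\lambda|^2:\lambda\in\Lambda\setminus\{0\}\}$. The residues of $\Lambda$ modulo $\ii\sqrt3$ are $0,\pm1$, and $\bar\lambda\equiv\lambda$. Hence $3$ divides $|\lambda|^2$ only if $\ii\sqrt3$ divides $\lambda$, so $3N\in\cN$ if and only if $N\in\cN$.

Choosing first $r$ and then $t$ as large as possible in $r^2+3t^2\le x$ gives an element of $\cN$ within $O(x^{1/4})$ below $x$, as in \cite{bambah}. Thus the gaps of $\cN$ near $N$, and also $d(N)$, are $O(N^{1/4})$. That $\cN$ has density zero is classical \cite{bernays}.

\subsection{Local and Large-Scale Stability}

In this subsection $Z$ is periodic with area $a_0$ per point, and $V_z$ is the Voronoi cell of $z\in Z$. The first lemma is a form of the stability results in \cite{gft,bpt} with the square-root dependence that we need.

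\begin{lemma}\label{lem:local}
There are an absolute $e_0>0$ and periodic weights $e(z)\ge0$, with mean at most $2a_0^2(G(Z)-G_*)$, such that:
\begin{itemize}
\item[(a)] if $e(z)\le e_0$, then $V_z$ is a hexagon, and the neighbors of $z$ are $z+\rho_z\omega^j+O(\sqrt{e(z)})$, $0\le j\le5$, for some $|\rho_z|=1$;
\item[(b)] if $e(z)>e_0$, then $e(z)\gtrsim|V_z|$.
\end{itemize}
\end{lemma}

Define the \emph{excess measure} $\mu_Z=\sum_ze(z)\,(\delta_z+\operatorname{Unif}(V_z))$. Its mean mass per unit area is $O(G(Z)-G_*)$. Where it is small, $Z$ is uniformly close to one copy of $\Lambda$.

\begin{lemma}\label{lem:patch}
Let $r\ge100$ and $\mu_Z(B(x,4r))\log r\le\eta^2$, where $\eta$ is below an absolute constant. Then $Z$ meets $B(x,2)$. For any $y(0)\in Z\cap B(x,2)$ and any neighbor $y(1)$ of it, there is an injective labeling $y:\Lambda\cap B(0,2r)\to Z$, whose range contains $Z\cap B(x,r)$, such that
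\[
y(\lambda)=y(0)+\rho\lambda+O(\eta)\qquad\text{for some }|\rho|=1 .
\]
Labelings with the same $y(0),y(1)$ and different $r$ agree on their common domain.
\end{lemma}

The proofs are in Appendices~\ref{app:local} and~\ref{app:patch}.

\section{Dislocated Dither for the Unit-Circle Source}\label{sec:ach}

We keep a regular coarse lattice and let the $N$ dither points leave the lattice pattern. Since the seed is uniform, the fine cells used by the decoder must have exactly equal areas.

\begin{proposition}\label{prop:ach}
For every $N$ there are a rotated copy $\Gamma$ of $\sqrt N\Lambda$, points $t_1,\dots,t_N$, and bounded sets $V_1,\dots,V_N$ of area $a_0$ whose $\Gamma$-translates tile the plane, such that
\begin{equation}\label{eq:cells}
\sum_u\int_{V_u}|x-t_u|^2\dd x\le2G_*a_0^2N+O\bigl(\log(1+d(N))\bigr).
\end{equation}
\end{proposition}

\subsection{An Area-Preserving Dislocation Pair}

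For $N\in\cN$, take a similar sublattice of $\Lambda$ and the hexagonal cells of $\Lambda$. For bounded $N\notin\cN$, any equal-area partition will do. We therefore assume that $N\notin\cN$ is large, and put $s=\sqrt N$. The logarithmic energy of a dislocation pair is classical in elasticity \cite{hirth}. We make the deformation exactly area preserving by the mixed-variable method of Hamiltonian mechanics.

\paragraph{A Nearby Index:} Choose $\alpha\in\Lambda$ with $\bigl||\alpha|^2-3N\bigr|=d(N)$, and $\beta\in\{0,\pm1\}$ with $\alpha+\beta\equiv0$ modulo $\ii\sqrt3$. The map $S(z)=(\alpha z+\beta\bar z)/(\ii\sqrt3)$ sends $\Lambda$ into $\Lambda$. Its determinant $n=(|\alpha|^2-\beta^2)/3$ satisfies $|n-N|\le d(N)$. Set
\[
\rho=\frac{\alpha}{\ii|\alpha|},\qquad\Gamma=s\rho\Lambda,\qquad Ax=S\Bigl(\frac{x}{s\rho}\Bigr),\qquad h=\frac{(N-n)a_0}2 .
\]
Then $A=I+O(1/s)$, and $A\Gamma$ has index $n$ in $\Lambda$.

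For $\gamma\in\Gamma$ let $\gamma'=(\gamma_1,(A\gamma)_2)$, where subscripts denote real coordinates. These vectors form a lattice $\Gamma'$. Define a matrix $Q=O(1/s)$ by $Q\gamma'=A\gamma-\gamma$. The linear maps
\[
z\mapsto(z_1,z_2-(Qz)_2),\qquad z\mapsto(z_1+(Qz)_1,z_2)
\]
send $\gamma'$ to $\gamma$ and to $A\gamma$, respectively. Subtracting their determinants gives
\begin{equation}\label{eq:trace}
|\CC/\Gamma'|\,\tr Q=(n-N)a_0=-2h .
\end{equation}

\paragraph{A Divergence-Free Field:} With $\vartheta=\arg z$ and $\psi=z_2\vartheta/(2\pi)$, let
\[
w_0=(\partial_2\psi,-\partial_1\psi)=\frac1{2\pi}\bigl(\vartheta+\sin\vartheta\cos\vartheta,\ \sin^2\vartheta\bigr),\qquad
w(z)=w_0(z-\ii h)-w_0(z+\ii h).
\]
The field $w$ is divergence free away from $\pm\ii h$. Its second component is single valued, and its first is defined modulo $1$. Off the segment joining $\pm\ii h$ we use the single-valued branch that vanishes at infinity. Its flux through a large circle is the increment of its stream function, namely $(z_2-h)-(z_2+h)=-2h$. Put $H=1+|h|\lesssim N^{1/4}$. By homogeneity, $|\nabla^jw|\lesssim H|z|^{-1-j}$ for $|z|\ge2H$ and $0\le j\le3$.

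Let $\kappa$ be a smooth cutoff at scale $s$, equal to $1$ on $B(0,s/8)$ and supported in $B(0,s/4)$. Extend $\kappa w$ periodically under $\Gamma'$. The smooth function $f=\nabla\kappa\cdot w$ has integral $2h$ over a period. By \eqref{eq:trace}, the equation $\dv\nabla\varphi=\tr Q+f$ has a $\Gamma'$-periodic solution. Rescaling the torus to unit size and applying Schauder estimates gives $|\nabla^2\varphi|\lesssim H/s^2$ and $|\nabla^3\varphi|\lesssim H/s^3$. Hence
\[
v(z)=Qz+\kappa w-\nabla\varphi
\]
is divergence free off $\pm\ii h+\Gamma'$. If $\varrho$ denotes the distance to that set, then
\begin{equation}\label{eq:strain}
|\nabla v|\lesssim\frac1s+\min\Bigl\{\frac1\varrho,\frac H{\varrho^2}\Bigr\},\qquad
|\nabla^2v|\lesssim\min\Bigl\{\frac1{\varrho^2},\frac H{\varrho^3}\Bigr\}.
\end{equation}

\paragraph{Fine Cells:} Fix a large absolute constant $r_0$, and call the discs $\{\varrho\le r_0\}$ the cores. Cut off each of the two terms $\sin^2\vartheta$ smoothly inside its own core, so that $|\nabla v_2|$ is small everywhere. For a constant $t$ chosen below, put
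\[
p(z)=(z_1,\ z_2-v_2(z)),\qquad q(z)=(z_1+v_1(z),\ z_2+t),\qquad\Phi=q\circ p^{-1}.
\]
The map $p$ is a diffeomorphism of the plane with $p(z+\gamma')=p(z)+\gamma$. Outside the cores, $q$ is defined modulo $\Z$ and $q(z+\gamma')=q(z)+A\gamma$. Thus $\Phi$ is a well-defined map from $\CC/\Gamma$, with the images of the two cores removed, to $\CC/\Lambda$. Its derivative is close to $I$, and
\[
\det\nabla\Phi=\frac{1+\partial_1v_1}{1-\partial_2v_2}=1 .
\]

Pull back the hexagonal tiling of $\Lambda$ by $\Phi$. Beyond a bounded distance from the cores, this gives curved hexagons of area exactly $a_0$. Assign to each the preimage of the center. If $J$ is the derivative of the local inverse of $\Phi$ at that center, the second moment of the cell is
\[
G_*a_0^2\tr(J^TJ)+O\bigl(\sup|\nabla^2v|\bigr)=2G_*a_0^2+O\bigl(\sup(|\nabla v|^2+|\nabla^2v|)\bigr),
\]
with suprema over the cell. Here we used that $\det J=1$ implies $\tr(J^TJ)=2+O(|J-I|^2)$. By \eqref{eq:strain}, these errors sum to $O(1+\log H)$ over a period.

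\paragraph{Core Cells:} Surround each core by a simple closed curve of cell edges with bounded diameter, for example the outer boundary of the cells meeting a circle of large constant radius. If $|h|$ is too small for two disjoint curves, use one curve around both cores. The exterior is tiled by cells of area $a_0$, so the total enclosed area is a multiple of $a_0$.

When there are two curves, we choose $t$ so that each enclosed area is such a multiple. Near the core at $\ii h$, regard $\Phi$ as a map to the cylinder $\CC/\Z$. The form $\Phi_2\dd\Phi_1-x_2\dd x_1$ is closed because $\Phi$ preserves area. Its integral around the core therefore does not depend on the curve, and it equals $\Pi+t$ for a constant $\Pi$, since $\Phi_1$ increases by $1$. The enclosed area is
\[
-\oint x_2\dd x_1=\Pi+t-\oint\Phi_2\dd\Phi_1 .
\]
The image of the curve is a loop of hexagon edges winding once around the cylinder. Two such loops differ by boundaries of hexagons, so the last integral has a fixed value modulo $a_0$. A suitable $t$ makes the first enclosed area a multiple of $a_0$, and then the second is one too.

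Cut the enclosed regions into sets of area $a_0$ and place a point in each. This costs $O(1)$. There are now exactly $N$ cells, and Proposition~\ref{prop:ach} follows.

\subsection{The Square-Wrapped Code}

\paragraph{Rates:} Let $\ell^2=(M-M^{2/3})Na_0$. Round $\ell$ and $\ii\ell$ to nearest points of $\Gamma$, and let the linear map $T$ send these two points to $2\pi$ and $2\pi\ii$. For large $M$, the lattice $T\Gamma$ contains $2\pi\Z^2$ with index $M-M^{2/3}+O(\sqrt M)\le M$, and
\[
T=2\pi(MNa_0)^{-1/2}(I+o(1)).
\]
Given $U=u$, the encoder sends the point of $T(\Gamma+t_u)$ nearest to $\Theta$. All message-seed pairs in use are equally likely.

\paragraph{Distortion Anchor:} The shape of $T\Gamma$ tends to that of $A_2$, and chords are shorter than arcs. Hence $D_{\rm mmse}\le(1+o(1))2\pi^2G_*/M$. Since the coarse cell is centrally symmetric, $X_{\rm mmse}$ is within $O(1/M)$ of the embedded codeword.

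\paragraph{Perception Coupling Certificate:} For the codeword $T(\gamma+t_u)$, draw an angle uniformly from $T(\gamma+V_u)$. These sets tile the torus and have equal areas, so the embedded sample has the source law. By \eqref{eq:cells} and the triangle inequality,
\[
\limsup_{M\to\infty}\frac{MP_{\rm mmse}}{2\pi^2}\le\frac{G_*}N+O\Bigl(\frac{\log(1+d(N))}{N^2}\Bigr).
\]
Substitution in \eqref{eq:interp} proves the upper bounds of Theorem~\ref{thm:main}.

\section{A Converse for Arbitrary Codes}\label{sec:conv}

Lemma~\ref{lem:red} gives $\Delta(N)\ge0$. Together with the next statement it gives the lower bound in Theorem~\ref{thm:main}, since the right sides of \eqref{eq:red} add up to $(1-o(1))[G_*(1+1/N)+E/N^2]$.

\begin{proposition}\label{prop:conv}
Let $Z_1,\dots,Z_N$ be disjoint sets with a common square period and equally many points per period, and let $F$ be their union. If $N\notin\cN$, then
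\[
E:=N\sum_u\bigl(G(Z_u)-G_*\bigr)+N\bigl(G(F)-G_*\bigr)\ \gtrsim\ \frac1{\log^2N}.
\]
\end{proposition}

The proof has three steps. Each seed is first assigned a similar index $n_u$. The $n_u$ are then shown to be nearly all equal to one value $n$. A counting identity finally gives $n=N$.

Scale so that $F$ has area $a_0$ per point, and put $s=\sqrt N$ and $\delta=E\log N$. Let $L_0$ be the least power of two above $1000+K_0\sqrt{\log N}$, where the absolute constant $K_0$ is fixed in Section~\ref{sec:count}. We assume that
\begin{equation}\label{eq:small}
\delta L_0^2\le\varepsilon^3
\end{equation}
for a small $\varepsilon>0$, and deduce $N\in\cN$. Implied constants do not depend on $\varepsilon$.

\subsection{Assigning an Index to Each Seed}

Let $\mu_u$ be the excess measure of $Z_u/s$, pushed forward by $x\mapsto sx$. The periodic measure
\[
\nu=(\log N)\Bigl(\mu_F+N\sum_u\mu_u\Bigr)
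\]
has mean mass $O(\delta/s^2)$ per unit area. By the weak-type Hardy--Littlewood maximal inequality, we can choose the origin so that
\begin{equation}\label{eq:max}
\nu(B(0,Ls))\lesssim\delta L^2\qquad\text{for all }L\ge1 .
\end{equation}
Lemma~\ref{lem:patch} applies to $F$ with $r=L_0s$. Move the origin by at most $2$, which preserves \eqref{eq:max}, and rotate. We may then assume that, in $B(0,L_0s)$, every point of $F$ is within $O(\varepsilon)$ of $\Lambda$, and every point of $\Lambda$ is within $O(\varepsilon)$ of exactly one point of $F$.

For a power of two $L\ge L_0$, call the seed $u$ \emph{rigid at scale $L$} if $N(\log N)\,\mu_u(B(0,4Ls))\le\varepsilon^2$. This implies rigidity at smaller scales. By \eqref{eq:small} and \eqref{eq:max},
\begin{equation}\label{eq:dead}
\#\{u\text{ not rigid at scale }L\}\lesssim\varepsilon(L/L_0)^2 .
\end{equation}
In particular every seed is rigid at scale $L_0$. We only use scales $L\le\max(L_0,2s)$, so $\log L\lesssim\log N$. For a seed rigid at scale $L$, Lemma~\ref{lem:patch} applied to $Z_u/s$ gives a labeling that covers $Z_u\cap B(0,Ls)$ and satisfies
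\begin{equation}\label{eq:coarse}
y_u(\lambda)=y_u(0)+s\rho_{u,L}\lambda+O(\varepsilon)\quad(|\lambda|<2L),\qquad|y_u(0)|\le2s,\quad|\rho_{u,L}|=1 .
\end{equation}
We use the same labeling at all scales.

For $|\lambda|\le L_0/2$, let $\ell_u(\lambda)\in\Lambda$ be the lattice point nearest to $y_u(\lambda)$. Put $m_u=\ell_u(0)$ and $g_u=\ell_u(1)-\ell_u(0)$. By \eqref{eq:coarse}, the lattice vectors $\ell_u(\lambda+\omega^j)-\ell_u(\lambda)$ and $g_u\omega^j$ differ by $O(\varepsilon)$, so they are equal. Hence
\begin{equation}\label{eq:label}
\ell_u(\lambda)=m_u+g_u\lambda,\qquad n_u:=|g_u|^2\in\cN,\qquad|\sqrt{n_u}-s|\lesssim\varepsilon .
\end{equation}
We use the first formula to define $\ell_u$ on all of $\Lambda$. If either $y_u(\lambda)$ or $\ell_u(\lambda)$ has modulus at most $L_0s/4+1$, then $|\lambda|\le L_0/2$. Since the $Z_u$ partition $F$, it follows that
\begin{equation}\label{eq:cover}
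\text{each point of }\Lambda\cap B(0,L_0s/4)\text{ lies in }m_u+g_u\Lambda\text{ for exactly one }u .
\end{equation}

If $\varepsilon$ is a small multiple of $1/s$, then \eqref{eq:label} already gives $N=n_u$. So $E$ is bounded away from zero for each fixed $N\notin\cN$. From now on $N$ is large and $\varepsilon$ is a small absolute constant.

\subsection{Locking the Codebooks Together}

Let $L_*$ be the power of two in $[s,2s)$. By \eqref{eq:dead}, all but $O(\varepsilon N)$ seeds are rigid at scale $L_*$. Fix one of them, $u_0$, and put $n=n_{u_0}$.

For $u$ rigid at scale $L$, set $\sigma_{u,L}=s\rho_{u,L}/g_u$. Taking $\lambda=1$ in \eqref{eq:coarse} shows that $|\sigma_{u,L}-1|\lesssim\varepsilon/s$. Since $y_u(0)=m_u+O(\varepsilon)$ and $|m_u|\lesssim s$, we obtain
\begin{equation}\label{eq:slope}
y_u(\lambda)=\sigma_{u,L}\,\ell_u(\lambda)+O(\varepsilon),\qquad|\lambda|<2L .
\end{equation}
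Comparing two scales at $\lambda=L/2$ gives
\begin{equation}\label{eq:step}
|\sigma_{u,L}-\sigma_{u,L/2}|\lesssim\frac{\varepsilon}{Ls}\qquad(L>L_0).
\end{equation}

At large scales $F$ may have many defects, so Lemma~\ref{lem:patch} cannot be applied to it on $B(0,Ls)$. The next argument needs only one defect-free disc at each scale. The rigid codebooks carry the labels from one such disc to the next.

\begin{lemma}\label{lem:lock}
There is an absolute $K_1\ge1$ such that, if $\varepsilon$ is small enough, $L_0\le L\le L_*$, and $u$ is rigid at scale $L$, then
\[
|\sigma_{u,L}-\sigma_{u_0,L}|\le\frac{K_1\varepsilon}{Ls}.
\]
\end{lemma}

\begin{proof}
Implied constants in this proof do not depend on $K_1$. We have $y_u(L_0/2)=\ell_u(L_0/2)+O(\varepsilon)$, so \eqref{eq:slope} gives $|\sigma_{u,L_0}-1|\lesssim\varepsilon/(L_0s)$. This settles $L=L_0$.

Assume the claim at scale $L/2$. Write $\sigma=\sigma_{u_0,L}$, and let ``rigid'' refer to scale $L$. By \eqref{eq:step}, every rigid seed satisfies
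\begin{equation}\label{eq:weak}
|\sigma_{u,L}-\sigma|\lesssim\frac{K_1\varepsilon}{Ls}.
\end{equation}
We must remove the factor $K_1$ from this estimate.

By \eqref{eq:max} and averaging, some $x$ with $Ls/4\le|x|\le Ls/2$ has $\nu(B(x,400s))\lesssim\delta$. Lemma~\ref{lem:patch} with $r=100s$ labels the points of $F$ near $x$ as
\begin{equation}\label{eq:fine}
y(\xi)=b+\rho\xi+O(\varepsilon),\qquad|b-x|\le2,\quad|\rho|=1 .
\end{equation}
Let $\mathcal S$ be the set of $\xi\in\Lambda\cap B(0,100s)$ for which $y(\xi)$ belongs to a rigid seed. For such $\xi$ write $y(\xi)=y_u(\lambda)$, and put $\ell(\xi)=\ell_u(\lambda)$.

By \eqref{eq:coarse}, each rigid seed contributes at least $99^2\pi/a_0$ elements to $\mathcal S$. There are $(1-O(\varepsilon))N$ rigid seeds, so $\mathcal S$ omits at most $3\%$ of $\Lambda\cap B(0,100s)$. The disc $B(0,50s)$ holds about a quarter of these lattice points. Hence every $k\in\Lambda$ with $|k|\le50s$ is a difference of two elements of $\mathcal S$.

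Put $\alpha=\rho/\sigma$. By \eqref{eq:slope}, \eqref{eq:weak} and \eqref{eq:fine},
\[
|\alpha\xi+b/\sigma-\ell(\xi)|\lesssim K_1\varepsilon\qquad(\xi\in\mathcal S).
\]
If $K_1\varepsilon$ is small, the left side is at most $1/20$. Therefore $\dist(\alpha k,\Lambda)\le1/10$ for all $k\in\Lambda$ with $|k|\le50s$. Let $\zeta\in\Lambda$ be nearest to $\alpha$. Then $|\alpha-\zeta|\le1/10$ and $|\zeta|=1$.

We claim that $|(\alpha-\zeta)k|\le1/10$ for all these $k$. Walk from $0$ to $k$ in unit lattice steps inside the disc. If the bound holds at one point, then at the next point $(\alpha-\zeta)k$ has modulus at most $1/5$. Its modulus thus equals its distance to $\Lambda$, which is at most $1/10$. This proves the claim.

For $\xi,\xi'\in\mathcal S\cap B(0,25s)$, the lattice vector $\ell(\xi)-\ell(\xi')-\zeta(\xi-\xi')$ now has modulus at most $1/5$, so it is zero. Hence \eqref{eq:fine} gives
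\begin{equation}\label{eq:exact}
y(\xi)-y(\xi')=(\rho/\zeta)\bigl(\ell(\xi)-\ell(\xi')\bigr)+O(\varepsilon),\qquad|\ell(\xi)-\ell(\xi')|\le50s,
\end{equation}
and $K_1$ no longer appears.

Apply \eqref{eq:exact} and \eqref{eq:slope} to two adjacent points of $Z_{u_0}$. This gives $|\rho/\zeta-\sigma|\lesssim\varepsilon/s$. Next take $y(\xi)\in Z_u$ and $y(\xi')\in Z_{u_0}$, which is possible for every rigid $u$ by \eqref{eq:coarse}. We get
\[
\sigma_{u,L}\ell(\xi)-\sigma\ell(\xi')=\sigma\bigl(\ell(\xi)-\ell(\xi')\bigr)+O(\varepsilon),
\]
that is, $|\sigma_{u,L}-\sigma|\,|\ell(\xi)|\lesssim\varepsilon$. Since $|\ell(\xi)|\ge Ls/5$, the induction closes when we choose first $K_1$ large and then $\varepsilon$ small.
\end{proof}

We have $|\sigma_{u,L}|=s/\sqrt{n_u}$. So Lemma~\ref{lem:lock} gives $|n_u-n|\lesssim\varepsilon s/L$ for every seed rigid at scale $L$. Group the seeds by the largest scale $L\le L_*$ at which they are rigid. Using \eqref{eq:dead} and summing over powers of two,
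\begin{equation}\label{eq:L1}
\sum_u|n_u-n|\lesssim N\frac{\varepsilon s}{L_*}+\sum_{L<L_*}\varepsilon L^2\,\frac{\varepsilon s}L\lesssim\varepsilon N .
\end{equation}

\subsection{Counting the Cosets}\label{sec:count}

The cosets in \eqref{eq:cover} may have different orientations, and they are known to partition only a disc. Counting lattice points in that disc would leave an error much larger than one. We use instead a radial weight whose Fourier transform vanishes at the nonzero dual vectors of every orientation. Sine factors serve a similar purpose in \cite{viazovska}.

Let
\[
f(t)=e^{-t}\,\frac{\sin\pi t}{\pi t}=\frac12\int_{-1}^1e^{-(1+\ii\pi\tau)t}\dd\tau ,
\]
and define $\chi$ by $\int\chi(x)e^{-2\pi\ii k\cdot x}\dd x=f(a_0^2|k|^2)$. The integral representation shows that $\chi$ is an average of complex Gaussians, so $|\chi(x)|\lesssim e^{-c|x|^2}$ for an absolute $c>0$. The dual lattice of $\Lambda$ is $\ii\Lambda/a_0$. Poisson summation gives
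\begin{equation}\label{eq:poisson}
a_0\sum_{\ell\in m+g\Lambda}\chi(\ell/\sqrt n)=\frac n{|g|^2}\sum_{\lambda\in\Lambda}f\Bigl(\frac{n|\lambda|^2}{|g|^2}\Bigr)e^{\ii\phi_\lambda},
\end{equation}
with real phases $\phi_\lambda$ and $\phi_0=0$.

Now $f(0)=1$, and $f$ vanishes at the positive integers. For $\Lambda$ itself, \eqref{eq:poisson} therefore equals exactly $n$. For integers $j\ge1$ and $t\in[1/2,2]$ we have $|f(tj)|\lesssim|t-1|e^{-j/2}$. For the coset $m_u+g_u\Lambda$, \eqref{eq:poisson} is thus $1+O(|n_u-n|/N)$. By \eqref{eq:L1}, these values add up to $N+O(\varepsilon)$.

By \eqref{eq:cover}, the sum over all cosets and the sum over $\Lambda$ differ only at points outside $B(0,L_0s/4)$, each counted at most $N$ times. Hence, for an absolute $c'>0$,
\[
|N-n|\lesssim\varepsilon+N^2e^{-c'L_0^2}.
\]
Choose $K_0$ with $c'K_0^2\ge3$. For small $\varepsilon$ and large $N$ we get $|N-n|<1$, so $N=n\in\cN$.

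Thus \eqref{eq:small} fails when $N\notin\cN$. Since $\delta L_0^2\lesssim E\log^2N$, this proves Proposition~\ref{prop:conv} and completes the proof of Theorem~\ref{thm:main}.

\section{High-Rate Comparison with Nested Lattice Codes}\label{sec:comp}

\subsection{A Fixed Seed Size}

We prove Theorem~\ref{thm:nest}. It suffices to consider sequences of nested lattice codes with $MD_{\rm mmse}$ bounded. The angular error $\xi$ is uniform on a symmetric convex subset of $[-\pi,\pi]^2$. Its coordinates have symmetric unimodal densities, so $\E\cos\xi_i\ge0$. The conditional means therefore have angles in $\Lambda_f$, and
\[
D_{\rm mmse}=\frac14\sum_{i=1}^2\bigl(1-(\E\cos\xi_i)^2\bigr)\gtrsim\E|\xi|^2 .
\]
By convexity, the diameter of the coarse cell tends to zero. Using that diameter as $\eta$ in \eqref{eq:chord}, we obtain \eqref{eq:red} with the cosets themselves as the sets $Z_u$. It remains to show that
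\[
E=N^2\bigl(G(\Lambda_c)-G_*\bigr)+N\bigl(G(\Lambda_f)-G_*\bigr)\gtrsim d(N).
\]

Since $d(N)\lesssim N$, we may assume that $E/N$ is small. After scaling, Lemma~\ref{lem:local} gives $\Lambda_f=J_f\Lambda$ and $\Lambda_c=\sqrt NJ_c\Lambda$, where $J_f$ and $J_c$ are within $O(\sqrt{E/N})$ of rotations. The map $S=\sqrt NJ_f^{-1}J_c$ sends $\Lambda$ into $\Lambda$ and has determinant $N$. Write $S(z)=az+b\bar z$. Then $|b|^2\lesssim E$ and $|a|^2-|b|^2=N$. Also
\[
\ii\sqrt3\,a=S(\omega)-\bar\omega S(1)\in\Lambda .
\]
Hence $3N+3|b|^2\in\cN$, and $d(N)\le3|b|^2\lesssim E$.

Combining this with Theorem~\ref{thm:main},
\[
\frac{\Delta(N)}{\Delta_{\rm nest}(N)}\lesssim\frac{\log(1+d(N))}{d(N)}\qquad(N\notin\cN).
\]
Since $\cN$ has density zero, so does $\{N:d(N)\le k\}$ for each $k$. Thus $d(N)\to\infty$ along a set of density one, and Theorem~\ref{thm:nest} follows.

\subsection{Time Sharing}

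We prove Theorem~\ref{thm:ts}. The function $\psi(x)=\ln(1+e^{-x})$ is decreasing and convex, with $\psi''(x)\le e^{-x}$. Let $l$ be the affine function that agrees with $\psi$ at $\ln N_-$ and $\ln N_+$. The claimed limit is $2\pi^2G_*e^{l(2C\ln2)}$.

\paragraph{Achievability:} Let $\lambda=2^{2R}e^{-l(2C\ln2)}$. Use seed sizes $N_-$ and $N_+$ with weights $1-\tau$ and $\tau$, and message sizes $M_\pm=\lfloor\lambda(1+1/N_\pm)\rfloor$. Both rate constraints hold. By Theorem~\ref{thm:main}, both codes have distortion $(1+o(1))2\pi^2G_*/\lambda$.

\paragraph{Converse:} Outside $(\ln N_-,\ln N_+)$ we have $l\le\psi$. Inside, the gap bound of Section~\ref{sec:arith} gives
\[
l-\psi\lesssim\frac{(N_+-N_-)^2}{N_-^3}\lesssim N_-^{-5/2}.
\]
Every integer strictly between $N_-$ and $N_+$ has $\Delta(N)\gtrsim(N\log N)^{-2}$, which dominates this when $N_0$ is large. Hence
\begin{equation}\label{eq:line}
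G_*(1+1/N)+\Delta(N)\ge G_*e^{l(\ln N)}\qquad\text{for every }N .
\end{equation}

Consider the ratio
\[
r(M,N)=\frac{MD^*(M,N,0)}{2\pi^2G_*e^{l(\ln N)}},
\]
and fix $\eta>0$. Only finitely many $N$ have $l(\ln N)>0$, and \eqref{eq:line} applies to each of them. For the others, we use that $D^*(M,N,0)$ is at least the ordinary $M$-point quantization error, which is at least $(1-o(1))2\pi^2G_*/M$. So there is $M_1$ with $r(M,N)\ge1-\eta$ for all $M\ge M_1$ and all $N$.

For $M<M_1$, both $D^*(M,N,0)$ and $r(M,N)$ are bounded away from zero, uniformly in $N$. Such codes therefore have total weight $o(1)$ in any mixture whose distortion tends to zero. By the arithmetic-geometric mean inequality, and since $l$ is decreasing,
\[
\sum_iw_iD^*(M_i,N_i,0)\ge\prod_iD^*(M_i,N_i,0)^{w_i}\ge(1-\eta-o(1))\,2\pi^2G_*e^{l(2C\ln2)}\,2^{-2R}.
\]
Letting $\eta\to0$ completes the proof.

\subsection{Positive Perception Levels}

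The order of the penalty is the same at perception levels that are a fixed fraction of the threshold $2\pi^2G_*/(MN)$. Fix $0\le\theta<1$, and define
\[
\Delta_\theta(N)=\liminf_{M\to\infty}\frac M{2\pi^2}D^*\Bigl(M,N,\frac{2\pi^2G_*\theta^2}{MN}\Bigr)-G_*\Bigl(1+\frac{(1-\theta)^2}N\Bigr).
\]
By \eqref{eq:red}, the two normalized anchors are asymptotically at least $G_*$ and $G_*/N$. For $b\ge G_*/N$, the derivative of $(\sqrt b-\theta\sqrt{G_*/N})^2$ lies in $[1-\theta,1]$. Therefore \eqref{eq:interp} gives
\[
(1-\theta)\Delta(N)\le\Delta_\theta(N)\le\Delta(N).
\]

\section{Conclusion}\label{sec:concl}

For two unit-circle samples at high rate, the arithmetic of similar sublattices is part of the fundamental one-shot limit. A uniform seed of non-similar size $N$ adds $N^{-2+o(1)}$ to the normalized distortion. For almost every such size, a dislocated dither performs better than every nested lattice code. With time sharing and a sufficiently large common-randomness rate, nested similar lattices are exactly optimal.

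The two bounds in Theorem~\ref{thm:main} differ by a factor of at most $O(\log^3N)$, and we have not determined the exact order within that range. The constants are not computed, so Theorem~\ref{thm:ts} does not cover small common-randomness rates. The regime in which $N$ grows together with $M$ is also not treated here.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $V_z$ have $k$ sides and area $a$, and let $I=\int_{V_z}|x-z|^2\dd x$. Fejes T\'oth's polygon inequality (\cite{ft}; see \cite[Lemma 7]{bpt}) states that
\[
I\ge c_ka^2,\qquad c_k=\frac1{2k}\Bigl(\frac13\tan\frac\pi k+\cot\frac\pi k\Bigr),
\]
with equality only for a regular polygon centered at $z$. Here $c_6=2G_*$. Following the usual tangent-plane argument, define
\[
e(z)=I-2c_6a_0a+c_6a_0^2+10^{-3}a_0^2(k-6).
\]
The mean of $a$ is $a_0$, and the mean of $k$ is at most $6$ by Euler's formula. This gives the bound on the mean of $e$.

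Minimizing over $a$ shows that
\[
e(z)\ge a_0^2\bigl[c_6-c_6^2/c_k+10^{-3}(k-6)\bigr].
\]
To six decimals, $c_3,\dots,c_7$ are $0.192450$, $0.166667$, $0.161856$, $0.160375$ and $0.159789$, and $c_k\ge1/(2\pi)$ for all $k$. So the bracket exceeds $4\cdot10^{-4}$ when $k\ne6$. When $k=6$,
\[
e(z)=(I-c_6a^2)+c_6(a-a_0)^2\ge0 .
\]
Since $I\ge a^2/(2\pi)$, we have $e(z)\gtrsim a$ for large $a$. For bounded $a$ the same follows from $e(z)>e_0$. This proves (b).

For (a), let $e(z)$ be small, so that $k=6$. Convex sets containing $z$, with area near $a_0$ and bounded $I$, have bounded diameter. By compactness and the equality case, $V_z$ is close to a regular hexagon of area $a_0$ centered at $z$. Join $z$ to the vertices and to the feet of the perpendiculars on the sides. This cuts $V_z$ into twelve right triangles, with areas $b_i$ near $a_0/12$ and angles $\alpha_i$ at $z$ near $\pi/6$. Direct integration gives
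\[
I=\sum_{i=1}^{12}\frac{b_i^2}{g(\alpha_i)},\qquad g(\alpha)=\frac{3\sin2\alpha}{2(2+\cos2\alpha)} .
\]
Since $g''(\pi/6)<0$, the function $b^2/g(\alpha)$ has a positive definite Hessian at $(a_0/12,\pi/6)$. Because $\sum_i\alpha_i=2\pi$, its tangent plane there, summed over the triangles, equals $2c_6a_0a-c_6a_0^2$. Hence
\[
e(z)\gtrsim\sum_i\bigl[(b_i-a_0/12)^2+(\alpha_i-\pi/6)^2\bigr].
\]
The distances and directions of the six sides are therefore within $O(\sqrt{e(z)})$ of those of a regular hexagon. The neighbors of $z$ are its reflections in these sides, which proves (a).

\section{Proof of Lemma~\ref{lem:patch}}\label{app:patch}

For small $\eta$, every $z\in Z\cap B(x,4r)$ has $e(z)\le\eta^2\le e_0$. By Lemma~\ref{lem:local}(b), cells with $e>e_0$ cannot cover $B(x,1)$. So a nearly regular cell meets $B(x,1)$, and $Z$ meets $B(x,2)$.

By Lemma~\ref{lem:local}(a), each point of $Z\cap B(x,4r-3)$ is surrounded by six nearly equilateral Delaunay triangles, with sides in $[0.9,1.1]$. Declaring these triangles to be unit equilateral produces a flat surface without cone points. Let $H_k$ be the hexagon with vertices $k\omega^j$. For $k\le3r$, the exponential map of this surface at $y(0)$, aligned with the edge to $y(1)$, is an orientation-preserving simplicial map $y$ from $H_k$ to the Delaunay triangulation. It is determined by $y(0)$ and $y(1)$. Regard it as a piecewise affine map into the plane. On a triangle with vertex $\lambda$,
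\[
\dist(\nabla y,SO(2))^2\lesssim e(y(\lambda)).
\]

We use the rigidity theorem of Friesecke, James and M\"uller \cite[Theorem 3.1]{fjm}, which was applied to planar crystals in \cite{theil}. On a bounded connected Lipschitz domain, every $y\in H^1$ admits a rotation $\rho$ with
\[
\int|\nabla y-\rho|^2\le K\int\dist(\nabla y,SO(2))^2,
\]
where $K$ depends only on the domain and is invariant under dilation. We also use the discrete Sobolev inequality: a continuous function $f$ that is affine on the unit triangles of $H_k$ satisfies $(\operatorname{osc}f)^2\lesssim\log(2+k)\int|\nabla f|^2$. It follows by applying Poincar\'e's inequality on dyadic annuli around a point and then Cauchy--Schwarz.

Suppose that $y$ is injective on $\Lambda\cap H_k$, as it is for $k=1$. Then $\sum_\lambda e(y(\lambda))\le\mu_Z(B(x,4r))$, and the two inequalities give
\[
|y(\lambda)-y(0)-\rho\lambda|\lesssim\eta\qquad\text{on }H_k,
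\]
with a constant independent of $k$. By Lemma~\ref{lem:local}(a), the same estimate holds on $H_{k+1}$ with a larger absolute constant. For small $\eta$, this makes $y$ injective on $\Lambda\cap H_{k+1}$. Induction on injectivity therefore gives the estimate on $H_{\lfloor3r\rfloor}\supset B(0,2r)$.

Finally, every point of $B(x,r)$ is within $1/\sqrt3+O(\eta)<0.7$ of some $y(\lambda)$, while distinct points of $Z$ there are at least $0.9$ apart. So the range of $y$ contains $Z\cap B(x,r)$.

\end{appendices}

\end{document}
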